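# Close Comparison Groups Need Not Be Found: Identification-Strategy-Robust Causal Inference with Small Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** An untreated group with the same pre-treatment outcome distribution as the treated group identifies the ATT whether difference-in-differences, change-in-changes, or lagged outcome unconfoundedness is the correct model. Existing methods need such a group to be in the sample and large enough to be recognized. We show that, with many groups, neither is necessary. Suppose that outcomes are bounded, that groups and their units are randomly sampled, and that treated and untreated groups overlap in their pre-treatment distributions. Then two units per group identify the ATT, and one does not. A single estimator is consistent under all three strategies, under interactive fixed effects with a rank condition, and under latent unconfoundedness with completeness. If the function linking pre- and post-treatment outcomes lies in a kernel ball, the minimax error with $J$ groups of size $n\ge2$ is of order $J^{-1/2}+n^{-1/2}J^{-1/4}$. The second term is unavoidable once any two of the three strategies are entertained. Under the same smoothness condition, we also find the minimax rate for a single treated group when $K\le J/2$ unknown comparison groups are close. With a large treated group and small comparison groups (of at least three units), uniform consistency is possible exactly when $K/\sqrt J\to\infty$.

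## 1 Introduction

A researcher who observes outcomes before and after a policy has to decide how the past predicts what would have happened without it. Difference-in-differences (DiD) uses a common trend, change-in-changes (CiC) a common monotone transformation, and lagged outcome unconfoundedness (LOU) a common regression. The answers differ, and the research design seldom says which to believe. Callaway, Dyal, Sant'Anna, and Tsyawo (2025), henceforth CDST, propose a way around this choice. They call an untreated group *close* if its pre-treatment outcome distribution equals that of the treated group. They show that a level comparison with a close group recovers the average treatment effect on the treated (ATT) under all three strategies.

This robustness has two costs. The sample must contain a close group, and groups must be large enough to reveal which ones are close. Many applications instead have hundreds of schools, firms, or villages, with a few sampled units in each. No two of these groups have the same distribution, and selecting groups that look alike produces regression to the mean.

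In this paper, we show that the robustness of close comparison groups is available without finding any of them, and we determine what it costs. We observe $J$ treated and $J$ untreated groups with $n$ randomly sampled units each, and outcomes are bounded. The design requirement is overlap: the kinds of groups that are treated also occur in the population of untreated groups. The only restriction on untreated outcomes is that the CDST comparison remains valid when groups are pooled. We have three main results.

First, two units per group are necessary and sufficient for identification (Theorem 1). One estimator is consistent under every strategy that satisfies the pooling restriction, with no smoothness condition (Theorem 2). Its weights on a unit's outcome are computed from the pre-treatment outcomes of *other* members of the unit's group.

Second, suppose that the function linking pre- and post-treatment outcomes lies in a ball of a reproducing kernel Hilbert space. Then the minimax error is of order

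$$J^{-1/2}+n^{-1/2}J^{-1/4}$$

(Theorems 2 and 3, which also allow group-level shocks). A researcher who knew that DiD held, or knew that LOU held, would face only the first term. The second term appears as soon as any two of DiD, CiC, and LOU are considered possible. Allowing for further strategies with a smooth link does not change the rate. Robustness is therefore free, in terms of rates, exactly when $n\gtrsim\sqrt J$. In contrast, any level comparison that selects or convexly weights comparison units using pre-treatment data can be inconsistent for fixed $n$ (Proposition 2). We also give a finite-sample confidence interval whose coverage does not rely on overlap (Theorem 4).

Third, we return to the design of CDST. There is one treated group with $n_1$ units, and at least $K\le J/2$ of $J$ comparison groups of size $n\ge3$ are close. Under the same smoothness condition, and without their separation condition, the minimax error is the square root of

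$$\min\Big\{1,\ \frac1{n_1}+\frac1n\log\Big(1+\frac{\sqrt J}{K}\Big)\Big\}$$

(Theorem 5). An oracle that knew the close groups would have $1/(Kn)$ in place of the last term.

### Related Work

The closest technical work is on nonparametric instrumental variables with many small cells. Bibaut, Kallus, and Lal (2024) and van der Laan, Kallus, and Bibaut (2025) split each cell, use one part to instrument the other, and identify a functional when the target distribution is a linear combination of cell distributions. We borrow this device, which goes back to errors-in-variables and jackknife estimators for grouped data (Deaton, 1985; Angrist, Imbens, and Krueger, 1999). Those two papers obtain rates that depend on the complexity of a function class, and normal limits under rate conditions on estimated nuisance functions. Our rate bound needs only overlap and a bounded kernel, has no complexity term, and is matched in both $n$ and $J$ by a lower bound built from textbook panel models. The role of $\sqrt J$ parallels the many-weak-instruments threshold of Mikusheva and Sun (2022).

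The linking function is an outcome bridge in the sense of Miao, Geng, and Tchetgen Tchetgen (2018). Identifying a functional without identifying the function follows Severini and Tripathi (2012). Mixtures of group distributions appear in Shi et al. (2022) and Gunsilius (2023). Arkhangelsky and Imbens (2024) handle small groups through exponential-family sufficient statistics, which we do not assume. Ding and Li (2019) and Park and Sasaki (2026) address the choice of strategy through conditions that order the competing estimands. Daw and Hatfield (2018) document regression to the mean in matched designs.

Our weights are built sequentially, as in Deshpande et al. (2018). The recursion is a two-sample stochastic gradient method (see Chen et al., 2024), analyzed in the spirit of Bach and Moulines (2013). Our interval is bias-aware in the sense of Armstrong and Kolesár (2021). The logarithm in Theorem 5 is the one familiar from sparse signal detection (Baraud, 2002; Collier, Comminges, and Tsybakov, 2017).

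## 2 Setup

### 2.1 Notation and Assumptions

Each unit has a pre-treatment history $X$ and post-treatment potential outcomes $Y(0)$ and $Y(1)$. The history may contain several periods and covariates, and is unaffected by treatment. Its last coordinate, $X_d$, is the most recent outcome. A group is described by the distribution $P$ of $(X,Y(0),Y(1))$ among its units and by a treatment indicator $D$. Let $F$ be the group's distribution of $X$, let $\mu$ be its mean of $Y(0)$, and write $Fh=\int h\,dF$.

**Assumption 1 (Sampling).** There are $J$ treated and $J$ comparison groups, all independent. For a group with treatment status $D$, $P$ is drawn from a population $\Pi_D$. Given $P$, $n$ units are drawn independently from $P$, and we observe $X$ and $Y=Y(D)$ for each. Also, $X\in[-1,1]^d$ and $|Y(0)|,|Y(1)|\le1$.

We write $\mathbb E_1$ and $\mathbb E_0$ for expectations in the two populations. When a single group is drawn without a subscript, $D$ is a fair coin.

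**Assumption 2 (Group Overlap).** The law of $F$ under $\Pi_1$ has a density $\omega$ with respect to its law under $\Pi_0$, and $\mathbb E_0[\omega^2]\le\kappa^2$.

Assumption 2 asks for close comparison groups in the population only. If the law of $F$ has no atoms, then almost surely no treated group has a close comparison group in the sample. No estimator below needs to know $\kappa$.

#### 2.1.1 Target Parameter

Our target is $\mathrm{ATT}=\mathbb E_1[Y(1)-Y(0)]$.

### 2.2 Overview of Identification Strategy

Let $\varphi(F,D)=\mathbb E[\mu\mid F,D]$. In this notation, close comparison groups are valid when $\varphi(F,1)=\varphi(F,0)$. We ask for the same property for unions of groups. A *pool* is a weight $p(F,D)\ge0$ with $\mathbb E[p]=1$ and $\mathbb E[p^2]<\infty$. Its pre-treatment distribution is the mixture $\mathbb E[pF]$, and its mean untreated outcome is $\mathbb E[p\mu]$.

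**Assumption 3 (Pooled Comparisons).** Any two pools with the same pre-treatment distribution have the same mean untreated outcome.

Assumption 3 names no functional form. It is natural for any model of individual outcomes, because merging two groups that obey such a model gives a third group that obeys it.

### 2.3 Five Leading Identification Strategies

We consider the five strategies in CDST. Functions and coefficients below are common to all groups.

1. **DiD.** $\mu=Fx_d+c$.
2. **CiC** (Athey and Imbens, 2006). In each group, $Y(0)$ has the distribution of $T(X_d)$, with $T$ increasing.
3. **LOU.** In each group, the mean of $Y(0)$ given $X$ is $h(X)$.
4. **Interactive fixed effects.** A group's mean outcome in period $t$ is $c_t+\gamma_t'\Lambda$, where $\Lambda$ is group-specific. The post-treatment $\gamma_t$ lies in the span of the pre-treatment ones.
5. **Latent unconfoundedness.** The law of $(X,Y(0))$ given a latent $\xi$ is common to all groups. It is *complete*, meaning that distinct distributions of $\xi$ give distinct distributions of $X$.

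A strategy holds *up to shocks of size* $\tau\in[0,1]$ if $\mu=\mu^\circ+\nu$. Here $\mu^\circ$ is the mean in a population that has the same $F$'s and satisfies the strategy, while $\mathbb E[\nu\mid F,D]=0$ and $\mathbb E[\nu^2\mid F,D]\le\tau^2$. CDST study $\tau=0$.

**Proposition 1.** Each of the five strategies, holding up to shocks of any size, implies Assumption 3.

**Remark 2.1 (Completeness).** For the fifth strategy, CDST assume only that $\xi\mapsto\mathbb E[X\mid\xi]$ is injective. This is not enough, even with an exactly close group. Let $\xi\in\{-1,0,1\}$ with $\mathbb E[X\mid\xi]=\xi/2$, and let the law of $X$ given $\xi=0$ be the average of the other two. A group with $\xi=0$ is then close to a group split evenly between $\pm1$, yet their means of $\xi^2$ differ.

## 3 Robust Identification with Two Units per Group

Choose a continuous kernel $k$ on $[-1,1]^d$ with $k(x,x)\le1$. We take its Hilbert space $\mathcal H$ to contain the affine functions and to be dense in the continuous functions. A rescaled Sobolev kernel of order above $d/2$ is an example. Write $k_x=k(x,\cdot)$, so that $h(x)=\langle k_x,h\rangle$. Let $X'$ be the history of a second unit in the same group, and define

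$$a=\mathbb E_1[k_X],\qquad \Sigma=\mathbb E_0[k_{X'}\otimes k_X].$$

Both are features of the observed data when $n\ge2$.

**Theorem 1.** Under Assumptions 1 to 3 with $n\ge2$, the ATT is identified:

$$\mathrm{ATT}=\mathbb E_1[Y]-\lim_{\lambda\downarrow0}\mathbb E_0\big[q_\lambda(X')\,Y\big],\qquad q_\lambda=(\Sigma+\lambda I)^{-1}a.$$

In contrast, for $\kappa^2\ge2$:

(i) If $n=1$, the ATT is not identified, even when one of two given strategies among DiD, CiC, and LOU is known to hold.

(ii) If Assumption 3 is weakened to $\varphi(F,1)=\varphi(F,0)$, the ATT is not identified for any $n$.

Appendix A contains all proofs. The formula explains why a second unit helps. Weighting a unit by its own history changes the distribution of units *within* groups, which is legitimate under LOU but not under DiD or CiC. Weighting it by a groupmate's history changes only the mix of groups, which is legitimate under every strategy. Part (ii) shows that the step from single groups to pools is what makes small groups usable.

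## 4 Estimation and Inference

Let $m=\lfloor n/2\rfloor$, and number the groups in each arm without reference to the data. In treated group $g$, let $A_g$ and $Z_g$ be the sample means of $k_X$ and $Y$. In comparison group $g$, let $U_g$ be the mean of $k_X$ over the first $m$ units. Let $V_g$ and $\bar Y_g$ be the means of $k_X$ and $Y$ over the next $m$ units. Starting from $q_0=0$, set

$$w_g=\langle U_g,q_{g-1}\rangle,\qquad q_g=q_{g-1}+\gamma\,(A_g-w_gV_g),\qquad \widehat{\mathrm{ATT}}=\frac1J\sum_{g=1}^J\big(Z_g-w_g\bar Y_g\big).$$

The function $q_g/\gamma$ is the cumulative imbalance between the treated sample and the weighted comparison sample. One half of each comparison group determines its weight, and the other half supplies its outcome and updates the imbalance. Only kernel evaluations are needed. The step size and the associated rate are

$$\gamma(\tau)=\frac14\min\Big\{1,\sqrt{\frac{m}{J(\tau^2+1/m)}}\Big\},\qquad \rho(\tau)=\frac1{\sqrt J}+\Big(\frac{\tau^2+1/n}{nJ}\Big)^{1/4}.$$

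The choice $\gamma(1)$ requires no knowledge of the data generating process. For rates, we use a quantitative version of Assumption 3.

**Assumption 4 (Smooth Bridge).** There is $h\in\mathcal H$ with $\|h\|\le B$ such that $\nu=\mu-Fh$ satisfies $\mathbb E[\nu\mid F,D]=0$ and $\mathbb E[\nu^2\mid F,D]\le\tau^2$.

Under DiD and interactive fixed effects, $h$ is affine. Under CiC and LOU, Assumption 4 asks that the transformation or regression function be smooth. Under latent unconfoundedness, it holds if $\mathbb E[h(X)\mid\xi]=\mathbb E[Y(0)\mid\xi]$ has a smooth solution.

For any $h\in\mathcal H$, let $\varepsilon(h)^2=\max_{j\in\{0,1\}}\mathbb E_j[(\varphi-Fh)^2]$. Let RMSE denote the root mean squared error of $\widehat{\mathrm{ATT}}$.

**Theorem 2.** Suppose that Assumptions 1 to 3 hold with $n\ge2$. There is an absolute constant $C$ such that:

(i) With $\gamma=\gamma(1)$,
$$\mathrm{RMSE}\le C\kappa\inf_{h\in\mathcal H}\big\{\varepsilon(h)+(1+\|h\|)\rho(1)\big\},$$
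and the right-hand side tends to zero as $J\to\infty$.

(ii) Under Assumption 4, with $\gamma=\gamma(\tau)$,
$$\mathrm{RMSE}\le C\kappa(1+B)\rho(\tau).$$

(iii) Under Assumption 4, if $n$ is fixed and $a\in\Sigma\mathcal H$, then $\mathrm{RMSE}=O(J^{-1/2})$ with either step size.

Part (i) gives consistency from pairs of units under every strategy in Proposition 1, including CiC and LOU with discontinuous functions. Part (ii) involves neither the spectrum of $\Sigma$ nor any measure of the size of $\mathcal H$. Part (iii) says that the same estimator reaches the parametric rate whenever some weight $q(X')$ with $q\in\mathcal H$ balances the two populations exactly.

The next result shows that part (ii) cannot be improved.

**Theorem 3.** Fix any two of DiD, CiC, and LOU. Let $\kappa^2\ge2$, $B\ge\|x_d\|$, and $\tau\in[0,1]$. Consider the data generating processes that satisfy Assumptions 1, 2, and 4, and in which one of the two strategies holds up to shocks of size $\tau$. There is an absolute constant $c>0$ such that, for all $n$ and $J$:

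(i) every estimator errs by at least $c\rho(\tau)$ with probability at least $0.4$ under one of these processes;

(ii) every interval with coverage at least $3/4$ over these processes has expected length at least $c\rho(\tau)$ under one of them.

For fixed $\kappa$ and $B$, the minimax rate is therefore $\rho(\tau)$. It is $J^{-1/2}+n^{-1/2}J^{-1/4}$ without group-level shocks and $J^{-1/2}+(nJ)^{-1/4}$ with shocks of fixed size. The lower bound uses only linear bridges, so the slow term is not a cost of nonparametric estimation. It arises when groups differ enough for the strategies to disagree about the ATT, but too little for the data to tell the strategies apart.

**Remark 4.1 (Known strategy).** Let $\tau=0$. If DiD is known to hold, the usual estimator has error $O(J^{-1/2})$. If LOU is known to hold, use one unit per group with $U_g=V_g=k_{X_g}$ and $\gamma=1/4$. The proof of Theorem 2 then applies with $F$ replaced by a point mass at $X$, and Lemma 2 with $m=\infty$. It again gives $O(J^{-1/2})$.

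The weights $w_g$ can be negative. The usual level comparisons with nonnegative weights do much worse.

**Proposition 2.** Consider any estimator $J^{-1}\sum_gZ_g-\sum_{g,i}w_{gi}Y_{gi}$, where the second sum is over comparison units. Suppose that the weights are nonnegative, sum to one, and depend only on pre-treatment data. There is a process satisfying DiD, in which half of the comparison population is exactly close to every treated group, under which the bias is at least

$$\frac1{32\sqrt{n\min\{n,\log 2J\}}}.$$

Proposition 2 covers matching, level comparisons with selected close groups, and synthetic control with convex weights. These methods need $n\gtrsim J/\log J$ to reach the rate $J^{-1/2}$. Without shocks, our estimator needs $n\gtrsim\sqrt J$.

For inference, let $W=J+\sum_gw_g^2$ and

$$\widehat R=\frac{B\|q_J\|}{\gamma J}+\frac{1+B}{J}\min_{v\in\{J,\;J+\gamma J^2/m\}}\sqrt{(W+v)\log\frac{4(W+v)}{\alpha^2v}}.$$

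**Theorem 4.** Let $n\ge2$ and $\gamma=\gamma(1)$. Under Assumptions 1 and 4, $\widehat{\mathrm{ATT}}\pm\widehat R$ covers the ATT with probability at least $1-\alpha$. If Assumption 2 also holds, then $\mathbb E[\widehat R]\le C(\alpha,B,\kappa)\rho(1)$. If, in addition, $n$ is fixed and $a\in\Sigma\mathcal H$, then $\mathbb E[\widehat R]=O(J^{-1/2})$.

Overlap affects the length of the interval but not its validity, because the remaining imbalance $q_J$ is observed. The researcher must supply $B$. The constants are conservative. By Theorem 3, the length has the optimal order when $n$ is bounded or shocks have fixed size.

## 5 Extension: A Single Treated Group

We now treat the groups as fixed, as CDST do. Their estimator is asymptotically equivalent to an oracle that knows the close groups, provided that the number of groups is fixed and every other group is separated from the treated one. We ask what can be achieved without those provisos.

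**Assumption 5 (Unknown Close Groups).** There are independent random samples of $n_1$ units from a treated group $0$ and of $n\ge3$ units from each of $J$ comparison groups. Variables are bounded as in Assumption 1. At least $K$ comparison groups have $F_g=F_0$. For some $h$ with $\|h\|\le B$, $\mu_g=F_gh$ for $g=0,\dots,J$.

The ATT is now the mean effect in group $0$. Define

$$r^2=\min\Big\{1,\ \frac1{n_1}+\frac1n\log\Big(1+\frac{\sqrt J}K\Big)\Big\}.$$

Let $A$ and $Z$ be the treated sample means of $k_X$ and $Y$. Take three disjoint subsamples of size $m=\lfloor n/3\rfloor$ from each comparison group. Denote their means of $k_X$ by $U^0_g,U_g,V_g$, and the outcome means of the last two by $\bar Y'_g,\bar Y_g$. With $\ell=\log(e+J/K^2)$ and $s^2=(16/\alpha)(\ell/m+1/n_1)$, retain the groups

$$\mathcal S=\{g:\|U_g^0-A\|\le2s\}.$$

Let $(\hat t,\hat h)$ minimize the split-sample criterion

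$$Q(t,h')=\sum_{g\in\mathcal S}\big(\bar Y'_g-t-\langle U_g-A,h'\rangle\big)\big(\bar Y_g-t-\langle V_g-A,h'\rangle\big)$$

over $|t|\le B$ and $\|h'\|\le B$, with $\hat t=0$ if $\mathcal S$ is empty. The estimator is $Z-\hat t$.

**Theorem 5.** (i) Under Assumption 5, $|Z-\hat t-\mathrm{ATT}|\le C(\alpha,B)\,r$ with probability at least $1-\alpha$.

(ii) Let $K\le J/2$ and $B\ge\|x_d\|$, and fix any two of DiD, CiC, and LOU. Every estimator errs by at least $cr$ with probability at least $0.4$ under some process that satisfies Assumption 5 and one of the two strategies. The constant $c>0$ is absolute.

With one close group, the search costs a factor $\log J$ in squared error. With $K\ge\sqrt J$, the comparison groups contribute $\sqrt J/(Kn)$, which is $\sqrt J$ times the oracle's variance. In particular, if $n$ is bounded and $n_1\to\infty$, uniform consistency is possible exactly when $K/\sqrt J\to\infty$. This holds even though, with bounded $n$, no individual group can be reliably classified as close.

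## 6 Conclusion

Under random sampling and group overlap, the robustness of close comparison groups can be obtained from two units per group. With a smooth bridge and no group-level shocks, not knowing the identification strategy adds a term of exact order $n^{-1/2}J^{-1/4}$ to the estimation error.

The approach has limits. Uniform rates and confidence intervals need a bound on the bridge. Group-level shocks to the post-treatment outcome must be unrelated, on average, to a group's pre-treatment distribution and treatment status. Transitory group-level shocks before treatment can invalidate even an exactly close comparison group, and they are outside our model.

## A Proofs

Throughout, $f=\int k_x\,dF(x)$, so that $Fh=\langle f,h\rangle$ and $\|f\|\le1$. Since units are conditionally independent, $\Sigma=\mathbb E_0[f\otimes f]$. Also, $\sup_x|h(x)|\le\|h\|$.

### A.1 Identification Proofs

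**Proof of Proposition 1.** Let $p$ be the difference of two pools with the same pre-treatment distribution, so that $\mathbb E[pF]=0$. Since $\mathbb E[p\nu]=0$, it suffices to show that $\mathbb E[p\mu^\circ]=0$.

Under the first four strategies, $\mu^\circ=Fh$ for a bounded measurable $h$. This function is, respectively, $x_d+c$, $T(x_d)$, the regression function, and an affine function of the pre-treatment outcomes. Hence $\mathbb E[p\mu^\circ]=\int h\,d\,\mathbb E[pF]=0$.

Under the fifth strategy, completeness implies that the two pools have the same distribution of $\xi$. They therefore have the same mean of $\mathbb E[Y(0)\mid\xi]$. ∎

**Lemma 1.** Under Assumptions 1 and 3, $\inf_{h\in\mathcal H}\varepsilon(h)=0$.

*Proof.* Let $p(F,D)$ be square integrable and orthogonal to $Fh$ for every $h\in\mathcal H$. The finite signed measure $\mathbb E[pF]$ annihilates $\mathcal H$, so it is zero by density. In particular, $\mathbb E[p]=0$. Unless $p=0$, its positive and negative parts are thus, after a common rescaling, pools with the same pre-treatment distribution. Assumption 3 gives $\mathbb E[p\varphi]=\mathbb E[p\mu]=0$. So $\varphi$ lies in the $L^2$ closure of $\{Fh:h\in\mathcal H\}$. ∎

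**A family of designs.** All negative results use the following family. For $|\theta|\le1$, let $\mathcal L(\theta)$ have density $(1+\theta\operatorname{sgn}x)/2$ on $[-1,1]$. Its mean is $\theta/2$. In *design* $\beta\in\{0,1,2\}$, a group of *type* $\theta\in[-1/4,1/4]$ has independent variables

$$X_d\sim\mathcal L(\theta),\qquad 2Y(0)\sim\mathcal L(\beta\theta),\qquad 2Y(1)\sim\mathcal L(0).$$

Any other coordinates of $X$ are independent and uniform. Then $\mu=\beta\theta/4=Fh$ with $h(x)=\beta x_d/2$. Design 0 satisfies LOU, design 1 satisfies CiC with $T(x)=x/2$, and design 2 satisfies DiD. Absolute values are independent of signs and have the same law in every design, so only signs are informative.

**Proof of Theorem 1.** Define the operator $(\mathsf Tq)(F)=Fq$ from $\mathcal H$ to $L^2$ of the law of $F$ under $\Pi_0$. Then $\Sigma=\mathsf T^*\mathsf T$, and $a=\mathsf T^*\omega$ by Assumption 2. By the spectral theorem,

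$$\mathsf Tq_\lambda=\mathsf T\mathsf T^*(\mathsf T\mathsf T^*+\lambda I)^{-1}\omega$$

converges to the projection of $\omega$ on the closed range of $\mathsf T$. By Lemma 1, $\varphi(\cdot,0)$ lies in that closed range. Conditional independence of units gives

$$\mathbb E_0[q_\lambda(X')Y]=\mathbb E_0[(\mathsf Tq_\lambda)\varphi]\to\mathbb E_0[\omega\varphi].$$

Choosing $h_j$ with $\varepsilon(h_j)\to0$, we have

$$\mathbb E_0[\omega\varphi]=\lim_j\mathbb E_0[\omega Fh_j]=\lim_j\mathbb E_1[Fh_j]=\mathbb E_1[Y(0)].$$

This proves the formula.

*(i)* For $\beta\in\{1,2\}$, use design $\beta$ with types $\pm1/(4\sqrt\beta)$. Let the two types be equally likely among comparison groups, and let them have mean $1/8$ among treated groups. Then $\mathbb E_0[\omega^2]\le2$. For LOU, modify the $\beta=1$ population so that $2Y(0)\mid X\sim\mathcal L(\operatorname{sgn}(X_d)/16)$ in every group.

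In all three populations, the two signs of a comparison unit have mean zero and their product has mean $1/16$. The sign of a treated unit's $X_d$ has mean $1/8$. The observed laws therefore agree when $n=1$. But $\mathbb E_1[Y(0)]$ equals $1/32$, $1/16$, and $1/512$, respectively.

*(ii)* Let comparison types be uniform on $[-1/4,1/4]$. Let $\psi$ be the Legendre polynomial of degree $n+1$ on this interval, so that $|\psi|\le1$, and set $\omega=1+\psi$. Give each group a sign $\eta$ with $\mathbb E[\eta\mid\theta,D]=\psi(\theta)$, and let $2Y(0)\sim\mathcal L(\eta)$ independently of $X$. Compare this with the population in which $\mathbb E[\eta\mid\theta,D]=-\psi(\theta)$.

The probability of any pattern of $n$ pre-treatment signs is a polynomial in $\theta$ of degree at most $n$, and so is orthogonal to $\psi$. The observed laws thus agree. Yet $\mathbb E_1[Y(0)]=\pm\mathbb E_0[\psi^2]/4$. ∎

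### A.2 Estimation and Inference Proofs

Define

$$R=\|\mathbb Eq_J\|^2,\qquad M=\max_{g\le J}\sup_{\|y\|\le1}\mathbb E\langle q_g,y\rangle^2,\qquad \bar W=\frac1J\sum_g\mathbb Ew_g^2,\qquad \bar u=\frac1J\sum_g\mathbb E\langle q_{g-1},\Sigma q_{g-1}\rangle.$$

These are finite because each $q_g$ is bounded.

**Lemma 2 (Stability of the recursion).** Under Assumptions 1 and 2, if $0<\gamma\le1/4$ and $\gamma^2J\le m^2/4$, then:

(a) $R\le\gamma J\kappa^2$, and $R\le\|q^*\|^2$ if $a=\Sigma q^*$;

(b) $\bar u\le\kappa^2+\gamma(1+\bar W)$ and $\mathbb E\|q_J\|^2\le R+\gamma^2J(1+\bar W)$;

(c) $\bar W\le\frac53\kappa^2+\frac43M/m$;

(d) $M\le\frac{12}5R+\frac{32}5\gamma^2J\kappa^2\le4\gamma J\kappa^2$.

In particular, $\bar W\le\kappa^2(2+6\gamma J/m)$.

*Proof.* Note that $\kappa\ge1$ and $0\le\Sigma\le I$. Given $F_g$, the vectors $U_g$ and $V_g$ are independent with mean $f_g$, and each has a covariance operator of trace at most $1/m$. Hence the mean of $w_gV_g$ given the earlier groups is $\Sigma q_{g-1}$, and

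$$q_g=(I-\gamma\Sigma)q_{g-1}+\gamma a+\gamma\zeta_g,\qquad\zeta_g=(A_g-a)-(w_gV_g-\Sigma q_{g-1}).$$

The $\zeta_g$ are martingale differences. The two parts of $\zeta_g$ are uncorrelated, since $A_g$ is independent of the second.

*The mean.* By Assumption 2, $|\langle a,y\rangle|=|\mathbb E_0[\omega\langle f,y\rangle]|\le\kappa\|\Sigma^{1/2}y\|$ for every $y$. By the Riesz representation theorem, $a=\Sigma^{1/2}u$ with $\|u\|\le\kappa$. Let $\bar q_g=\mathbb Eq_g$. On the eigenspace of $\Sigma$ with eigenvalue $x>0$, $\bar q_g$ equals $u$ multiplied by $p_g(x)/\sqrt x$, where

$$p_g(x)=1-(1-\gamma x)^g\in[0,\min\{1,\gamma gx\}].$$

On the null space of $\Sigma$, $\bar q_g$ vanishes. Since $p_g$ increases with $g$,

$$\langle\bar q_g,\Sigma\bar q_g\rangle\le\kappa^2,\qquad\|\bar q_g\|^2\le R\le\gamma J\kappa^2.$$

If $a=\Sigma q^*$, then $\bar q_g=p_g(\Sigma)q^*$. This proves (a).

*Total fluctuation.* Let $e_g=q_g-\bar q_g=(I-\gamma\Sigma)e_{g-1}+\gamma\zeta_g$. We have $(I-\gamma\Sigma)^2\le I-\gamma\Sigma$ and $\mathbb E\|\zeta_g\|^2\le1+\mathbb Ew_g^2$. Taking squared norms and summing over $g$,

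$$\mathbb E\|e_J\|^2+\gamma\sum_g\mathbb E\langle e_{g-1},\Sigma e_{g-1}\rangle\le\gamma^2J(1+\bar W).$$

With the bounds on the mean, this proves (b).

*The weights.* The operator $\mathbb E[U_g\otimes U_g]-\Sigma$ is positive with trace at most $1/m$, and $U_g$ is independent of $q_{g-1}$. Therefore

$$\bar W\le\bar u+M/m\le\kappa^2+\tfrac14(1+\bar W)+M/m,$$

which gives (c).

*Fluctuation in one direction.* Fix $y\in\mathcal H$. Given $F_g$ alone, $w_g$ and $V_g$ are independent. Moreover, $\mathbb E[w_g^2\mid F_g]\le M$, because $\|U_g\|\le1$ and $q_{g-1}$ is independent of $(F_g,U_g)$. Also, $\mathbb E[\langle V_g,y\rangle^2\mid F_g]\le\langle f_g,y\rangle^2+\|y\|^2/m$. Hence

$$\mathbb E\langle\zeta_g,y\rangle^2\le\big(1+\mathbb Ew_g^2/m\big)\|y\|^2+M\langle y,\Sigma y\rangle.$$

Now $\langle e_g,y\rangle=\gamma\sum_{j\le g}\langle\zeta_j,(I-\gamma\Sigma)^{g-j}y\rangle$, and $\gamma\sum_{i\ge0}x(1-\gamma x)^{2i}\le1$ for $x\in[0,1]$. Orthogonality of martingale differences gives, for $\|y\|\le1$,

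$$\mathbb E\langle e_g,y\rangle^2\le\gamma^2J(1+\bar W/m)+\gamma M.$$

Adding the squared mean, and then using (c) and $\gamma^2J\le m^2/4$,

$$M\le R+\gamma^2J(1+\bar W/m)+\gamma M\le R+\tfrac83\gamma^2J\kappa^2+\tfrac13M+\tfrac14M.$$

Rearranging gives (d). ∎

**Proof of Theorem 2.** Write $\sigma^2=\tau^2+1/m\in[1/m,2]$. The step size $\gamma(\tau)$ satisfies the conditions of Lemma 2. Since $m\ge n/3$,

$$\frac1{\gamma J}+\frac{\sigma^2\gamma}m\le C\Big(\frac1J+\frac\sigma{\sqrt{mJ}}\Big)\le C\rho(\tau)^2.\tag{1}$$

Summing the recursion gives $q_J=\gamma\sum_g(A_g-w_gV_g)$. So, for every $h\in\mathcal H$,

$$\widehat{\mathrm{ATT}}-\mathrm{ATT}=\underbrace{\frac1J\sum_g\big(Z_g-\langle A_g,h\rangle-\mathrm{ATT}\big)}_{\mathrm I}-\underbrace{\frac1J\sum_gw_g\big(\bar Y_g-\langle V_g,h\rangle\big)}_{\mathrm{II}}+\underbrace{\frac{\langle q_J,h\rangle}{\gamma J}}_{\mathrm{III}}.\tag{2}$$

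Let $b=1+\|h\|$. Term I averages independent variables with mean $\mathbb E_1[\varphi-Fh]$ and variance at most $b^2$. Its $L^2$ norm is at most $\varepsilon(h)+b/\sqrt J$. Term III has $L^2$ norm at most $\|h\|\sqrt M/(\gamma J)\le2\kappa\|h\|/\sqrt{\gamma J}$.

*(i)* Given the earlier groups, the $g$th summand of II has mean

$$\mathbb E_0[\langle f,q\rangle(\varphi-Fh)]\quad\text{at }q=q_{g-1}.$$

This is at most $\varepsilon(h)\langle q_{g-1},\Sigma q_{g-1}\rangle^{1/2}$ in absolute value. The average of these conditional means has $L^2$ norm at most $\varepsilon(h)\sqrt{\bar u}$. The remaining martingale has $L^2$ norm at most $b\sqrt{\bar W/J}$.

For $\tau=1$ we have $\sigma\ge1$, so $\gamma^2J\le m/16$. Lemma 2 then gives $\bar u\le3\kappa^2$, and with (1) it gives $\bar W/J\le C\kappa^2\rho(1)^2$. This proves the bound. The bound tends to zero by Lemma 1.

*(ii)* Take the $h$ in Assumption 4, so that $\varepsilon(h)=0$. Given $F_g$, the weight $w_g$ is independent of $(V_g,\bar Y_g)$, and

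$$\mathbb E\big[(\bar Y_g-\langle V_g,h\rangle)^2\mid F_g\big]\le\tau^2+b^2/m\le b^2\sigma^2.$$

Hence $\mathbb E[\mathrm{II}^2]\le b^2\sigma^2\bar W/J\le b^2\kappa^2(4/J+6\sigma^2\gamma/m)$. The claim follows from (1).

*(iii)* For fixed $n$, $\gamma$ is of order $J^{-1/2}$. By Lemma 2, $R$, $M$, and $\bar W$ are bounded in $J$. Each term of (2) is then $O(J^{-1/2})$ in $L^2$. ∎

**Proof of Theorem 4.** Use (2) with the $h$ in Assumption 4, and set $b=1+B$. Term III is at most $B\|q_J\|/(\gamma J)$ in absolute value. Let $N=J(\mathrm I-\mathrm{II})$.

The variable $Z_g-\langle A_g,h\rangle$ lies in $[-b,b]$ and has mean ATT. The variable $\bar Y_g-\langle V_g,h\rangle$ lies in $[-b,b]$ and has mean zero given the earlier groups, $F_g$, and $U_g$. Applying Hoeffding's lemma one term at a time,

$$\mathbb E\exp(\lambda N-\lambda^2b^2W/2)\le1\quad\text{for all }\lambda\in\mathbb R.$$

Following de la Peña, Klass, and Lai (2004), integrate $\lambda$ against the normal distribution with mean zero and variance $1/(b^2v)$. This gives

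$$\mathbb E\Big[\sqrt{\frac v{W+v}}\exp\Big(\frac{N^2}{2b^2(W+v)}\Big)\Big]\le1.$$

Markov's inequality at level $\alpha/2$, applied to each of the two values of $v$, proves coverage.

The square root in $\widehat R$ is at most $C(\alpha)\sqrt v\,(1+W/v)$. For $v=J+\gamma J^2/m$, Lemma 2 gives $\mathbb E[W]\le6\kappa^2v$, and (1) gives $\sqrt v/J\le C\rho(1)$. Lemma 2 also gives

$$\frac{\mathbb E\|q_J\|^2}{(\gamma J)^2}\le\frac{\kappa^2}{\gamma J}+\frac{1+\bar W}J\le C\kappa^2\rho(1)^2.$$

This proves the first length bound. For the second, take $v=J$ and note that $\mathbb E[W]/J$ and $\mathbb E\|q_J\|^2$ are bounded by Lemma 2. ∎

### A.3 Lower Bound Proofs

We use standard facts from Tsybakov (2009, Chapter 2). Total variation distance is at most $\frac12\sqrt{\chi^2}$, and $1+\chi^2$ is multiplicative over independent components. Thus, if two laws each satisfy $1+\chi^2\le e^{1/32}$ relative to a common reference, they are within $0.18$ of each other.

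Suppose that two processes, or two mixtures of processes, have observed laws within $0.18$ and ATTs that differ by $\Delta$. Then every estimator errs by at least $\Delta/2$ with probability at least $0.41$ under one of them. Every interval with coverage $3/4$ contains both ATTs with probability at least $0.32$, so its expected length is at least $0.32\Delta$.

In the *two-type population*, comparison groups have types $\pm\delta$ with equal probability and treated groups have type $\delta$, where $0<\delta\le1/4$. Then $\mathbb E_0[\omega^2]=2$ and $\mathrm{ATT}=-\beta\delta/4$. The treated data have the same law for all $\beta$. If $S$ is the sum of the $n$ pre-treatment signs in a comparison group, Bayes' rule gives

$$\mathbb E_0[\theta\mid X_1,\dots,X_n]=\delta\tanh(S\operatorname{artanh}\delta),\qquad\operatorname{artanh}\delta\le1.1\,\delta.\tag{3}$$

**Proof of Theorem 3.** Use the two-type population with

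$$\delta^2=\frac{\max\{\tau,n^{-1/2}\}}{20\sqrt{nJ}}.$$

The ATTs of any two designs differ by at least $\delta/4$.

*Case $\tau\le n^{-1/2}$.* Use no shocks, and take as reference the law in which all comparison signs are independent and fair. For one comparison group,

$$1+\chi^2=\tfrac12\big[(1+\delta^2)^n(1+\beta^2\delta^2)^n+(1-\delta^2)^n(1-\beta^2\delta^2)^n\big]\le\cosh(5n\delta^2)\le e^{25n^2\delta^4/2}.$$

The product over $J$ groups is at most $e^{1/32}$.

*Case $\tau>n^{-1/2}$.* Here $\delta\le\tau/4$. Give each group a sign $\eta$ with $\mathbb E[\eta\mid\theta,D]=\beta\theta/\tau$, and let $2Y(0)\sim\mathcal L(\tau\eta)$ independently of $X$. Then $\mu=\tau\eta/4$, so design $\beta$ holds up to shocks of size $\tau$.

Reveal $\eta$ in each comparison group, which can only increase total variation, and take $\beta=0$ as reference. Given $\eta$, the post-treatment outcomes carry no further information. For one group,

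$$\chi^2=\frac{\beta^2}{\tau^2}\,\mathbb E_0\big[\mathbb E_0[\theta\mid X_1,\dots,X_n]^2\big].$$

By (3) and $\mathbb E_0[S^2]\le n+n^2\delta^2$, the expectation is at most

$$\delta^2\min\{1,\,1.21\,\delta^2(n+n^2\delta^2)\}\le3n\delta^4.$$

Thus $J\chi^2\le12Jn\delta^4/\tau^2=0.03$, and the product over groups is again at most $e^{1/32}$.

In both cases, the error is bounded below by a multiple of the second term of $\rho(\tau)$. For the first term, fix a design and let $2Y(1)\sim\mathcal L(\eta')$, where $\eta'$ is a group-level sign with mean $0$ or $1/(4\sqrt J)$. The two observed laws are within $\frac12\sqrt{e^{1/16}-1}<0.18$, and the ATTs differ by $1/(16\sqrt J)$. Taking the larger of the two bounds proves the theorem. ∎

**Proof of Proposition 2.** Use the two-type population in design 2, with $\delta=1/(8\sqrt{n\min\{n,\log2J\}})$. Given all pre-treatment data, the mean of $Y_{gi}$ is one half of the expression in (3) for group $g$. The bias is therefore at least

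$$\frac\delta2\Big(1-1.1\,\delta\,\mathbb E\max_g|S_g|\Big).$$

Given the types, $S_g$ has mean $\pm n\delta$ and is sub-Gaussian with variance proxy $n$. Hence

$$\mathbb E\max_g|S_g|\le\min\{n,\ n\delta+\sqrt{2n\log2J}\}.$$

With our choice of $\delta$, the term in parentheses is at least $1/2$. The bias is at least $\delta/4$. ∎

### A.4 Single Treated Group Proofs

**Proof of Theorem 5(i).** Here $C$ depends only on $\alpha$ and $B$. We use seven events, each of which fails with probability at most $\alpha/8$ by Markov's inequality. Let $\epsilon=\|A-f_0\|$, $N=|\mathcal S|$, and $K_*=\min\{K,\sqrt J\}$. Note that $s\ge m^{-1/2}$.

*Step 1: screening.* The first two events are that $\epsilon^2\le16/(\alpha n_1)$ and that $Z$ is within $C/\sqrt{n_1}$ of its mean. The first implies $\epsilon\le s$.

For each group, $\Pr(\|U^0_g-f_g\|>s)\le1/(ms^2)\le\alpha/16$. The third event is that at least half of $K$ designated close groups satisfy $\|U_g^0-f_g\|\le s$. These groups then belong to $\mathcal S$.

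Let $\Delta_g=\|f_g-f_0\|$. If $\epsilon\le s$, $\Delta_g>8s$, and $g\in\mathcal S$, then

$$\|U_g^0-f_g\|\ge\Delta_g-3s\ge m^{-1/2}+\Delta_g/2.$$

By McDiarmid's inequality, a deviation this large has probability at most $e^{-m\Delta_g^2/8}$. The sum of $\Delta_g^2$ over groups with $\Delta_g>8s$ and such a deviation thus has expectation at most

$$J\sup_{\Delta\ge8s}\Delta^2e^{-m\Delta^2/8}\le64Js^2e^{-\ell}\le64K_*^2s^2.$$

The fourth event is that this sum is at most $CK_*^2s^2$. With $x_g=f_g-A$, we obtain

$$\Xi^2:=\sum_{g\in\mathcal S}\|x_g\|^2\le Cs^2(N+K_*^2).\tag{4}$$

*Step 2: the criterion.* Condition on the treated sample and the screening subsamples. Let $t_0=\langle A,h\rangle$, so that $\mu_g=t_0+\langle x_g,h\rangle$. For a candidate $(t,h')$, define

$$v_g=(t_0-t)+\langle x_g,h-h'\rangle,\qquad z=(1,-h')\in\mathbb R\oplus\mathcal H,$$

and write $\|v\|^2=\sum_{g\in\mathcal S}v_g^2$. The two factors in $Q$ equal $v_g+\langle\xi_g,z\rangle$ and $v_g+\langle\xi_g',z\rangle$, where

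$$\xi_g=(\bar Y'_g-\mu_g,\,U_g-f_g),\qquad\xi_g'=(\bar Y_g-\mu_g,\,V_g-f_g).$$

These vectors are independent and centered, with mean squared norm at most $2/m$. With sums over $\mathcal S$ and Hilbert–Schmidt norms for tensors,

$$\mathbb E\Big\|\sum(\xi_g+\xi_g')\Big\|^2\le\frac{4N}m,\qquad\mathbb E\Big\|\sum x_g\otimes(\xi_g+\xi_g')\Big\|^2\le\frac{4\Xi^2}m,\qquad\mathbb E\Big\|\sum\xi_g\otimes\xi_g'\Big\|^2\le\frac{4N}{m^2}.$$

The last three events are that these squared norms are at most $8/\alpha$ times the stated bounds. Expanding $Q$, we then have, for all candidates at once,

$$\big|Q-\|v\|^2\big|\le C\Big(|t_0-t|\sqrt{N/m}+\Xi/\sqrt m+\sqrt N/m\Big).$$

The pair $(t_0,h)$ is feasible and has $v=0$. So, at the minimizer, $\|v\|^2$ is at most twice the right-hand side. By the triangle inequality,

$$\sqrt N\,|t_0-\hat t|\le\|v\|+2B\,\Xi.\tag{5}$$

Substituting (5) gives $\|v\|^2\le C(\|v\|/\sqrt m+\Xi/\sqrt m+\sqrt N/m)$. Solving this inequality and using $N\ge1$ and (4),

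$$\|v\|^2\le Cs(\sqrt N+K_*)/\sqrt m.\tag{6}$$

*Step 3: the intercept.* At least $K/2$ retained groups have $\|x_g\|=\epsilon$. Restricting $v$ to these groups and using (6),

$$(t_0-\hat t)^2\le C\Big(\epsilon^2+\frac{s(\sqrt N+K_*)}{K\sqrt m}\Big).\tag{7}$$

If $N<K^2$, (7) gives $(t_0-\hat t)^2\le Cs^2$. If $N\ge K^2$, the same bound follows from (4), (5), and (6).

If $K<\sqrt J$, then $\ell\le2\log(1+\sqrt J/K)$. If $K\ge\sqrt J$ and $n_1<m$, then $s^2\le C/n_1$. In both cases,

$$(t_0-\hat t)^2\le C\Big(\frac1{n_1}+\frac1n\log\Big(1+\frac{\sqrt J}K\Big)\Big).$$

In the remaining case, $K\ge\sqrt J$ and $n_1\ge m$, so $s^2\le C/m$. Then (7) is at most $C(1/n_1+\sqrt J/(Km))$. This gives the same bound, because $x\log2\le\log(1+x)$ on $[0,1]$.

Finally, $|t_0-\mu_0|\le B\epsilon$, $Z$ is within $C/\sqrt{n_1}$ of its mean, and the error never exceeds $3+B$. ∎

**Proof of Theorem 5(ii).** Let $x=\sqrt J/K$, and give the treated group the type $\delta$ defined by

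$$\delta^2=\min\Big\{\frac1{16},\ \frac{\log(1+x/8)}{10n}\Big\}.$$

Form $K$ disjoint blocks of comparison groups, each consisting of $p=\lfloor J/(2K)\rfloor\ge J/(4K)$ pairs. Independently in each block, choose one pair at random and assign it the types $\delta$ and $-\delta$ in random order. All other groups have type $0$. In design $\beta$, every realization satisfies Assumption 5 and has $\mathrm{ATT}=-\beta\delta/4$.

Take as reference the law in which every comparison group has type $0$. As in the proof of Theorem 3, the likelihood ratio of a chosen pair has second moment at most $\cosh(10n\delta^2)$. Likelihood ratios of different pairs are independent with mean one. Hence

$$1+\chi^2\le\Big(1+\frac{\cosh(10n\delta^2)-1}p\Big)^K\le\exp\Big(\frac{4(\cosh(10n\delta^2)-1)}{x^2}\Big)\le e^{1/32}.$$

The last step uses $\cosh y-1\le(e^y-1)^2/2$ for $y\ge0$. The mixtures for any two designs are thus within $0.18$, and their ATTs differ by at least $\delta/4$. By concavity, $\log(1+x/8)\ge\log(1+x)/8$. This gives the logarithmic term of $r$, capped at a constant.

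For the term $1/n_1$, fix a design and compare $2Y(1)\sim\mathcal L(0)$ with $2Y(1)\sim\mathcal L(1/(4\sqrt{n_1}))$ in the treated group. The observed laws are within $0.18$, and the ATTs differ by $1/(16\sqrt{n_1})$. Taking the larger of the two bounds completes the proof. ∎
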